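# The Sample Cost of Bounded Sensitivity in Statistical Verification of Cyber-Physical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical model checker decides from its samples when to stop, so its termination time can expose them. Wang, Sibai, Yen, Mitra, and Dullerud observed that one sample can move the termination time of the sequential probability ratio test arbitrarily far, which rules out noise calibrated to sensitivity. They responded by averaging the sensitivity and relaxing differential privacy. This paper determines how far their sensitivity bound can be strengthened by changing the test. We find the optimal sample cost of a test with error $\alpha$ whose termination time moves by at most $K$ when any one sample changes. For fixed $K$, we give the exact coefficient of $\ln(1/\alpha)$ at every satisfaction probability, and no finite $K$ attains Wald's rate. For growing $K$, the overhead is an explicit constant times $\ln(1/\alpha)/K$, and a one-line modification of Wald's test attains it. We also find the sharp constant for fixed $\alpha$ and a narrow indifference region. As a consequence, standard approximate differential privacy can be obtained by a random delay, at an optimal overhead of order $\sqrt{\ln(1/\alpha)}$ whose constant we determine.

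**Index Terms:** statistical model checking, sequential analysis, sensitivity, differential privacy, lower bounds

## I. Introduction

Cyber-physical systems such as vehicles and medical devices are often too complex to verify from a model. Statistical model checking verifies them from sampled executions, by testing whether a specification holds with probability above a threshold [2]. Its usual engine is the sequential probability ratio test (SPRT), which minimizes the expected number of samples [3].

The number of samples drawn can reveal something about the people who supplied them. Suppose a manufacturer checks insulin pumps one patient at a time. If the test narrowly fails to stop because of one faulty pump, it may run for thousands of further samples. An intruder who knows the other records then learns about that pump from the length of the study.

The classical remedy is to add noise proportional to the *sensitivity*, the largest change that one sample can cause [4]. Wang et al. [1, Example 2] showed that the termination time of the SPRT has infinite sensitivity. They computed a finite *expected* sensitivity [1, Lemma 3] and based a relaxed privacy notion on it. This leaves open whether the obstacle belongs to the SPRT or to every efficient test.

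We settle this question with matching bounds. Call a test *$K$-stable* if its termination time has sensitivity at most $K$. Let $\alpha$ be the significance level, $L=\ln(1/\alpha)$, and $\delta$ the indifference parameter.

- For fixed $K$, the optimal expected sample size at satisfaction probability $\theta$ is asymptotic to $L/F_K(\theta)$ for an explicit $F_K$ (Theorem 1). Making the expected sensitivity of [1] hold in the worst case multiplies the cost at the edge of a narrow indifference region by $2^{8/3}/3\approx2.12$.
- For $1\ll K\ll L$, the optimal overhead obeys a product law (Theorem 2). Multiplied by $K$, it is asymptotic to the expected sensitivity of [1] times the SPRT's sample size under the opposite hypothesis.
- For fixed $\alpha$ and $\delta\to0$, the overhead is again proportional to $1/K$, with a closed-form constant (Theorem 3).
- The best test that gains privacy through a delay calibrated to sensitivity has overhead of order $\sqrt L$, with a sharp constant (Theorem 4).

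This problem differs from the existing literature in two ways. First, other private sequential tests inject noise while they run [5]–[7], and the optimal evidence rate under pure privacy is known [7]. Those results do not address how far a sample can move the termination time. Random delays have been studied against timing attacks [8], [9] and for hiding iteration counts [10]. Our stability is the *timing stability* of Ratliff and Vadhan [9], who show that a delay turns it into privacy. We determine what it costs a statistical test to be stable.

Second, known trade-offs concern other constraints. Almost-fixed-length tests restrict the tail of the termination time [11], and the stability bounds of [12] concern estimators with a fixed sample size. Lipschitz stopping times serve as an approximation device in [13]. We know of no earlier sample-size bounds under a sensitivity constraint. Among our tools, the coupling to an intermediate distribution follows [7], [14]. The construction in Section III is a causal form of McShane's Lipschitz extension [15], a familiar tool in privacy [16]. The single random threshold in Section V follows [1].

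Section II sets up the problem, and Sections III–V treat the three regimes. Section VI turns to differential privacy, Section VII evaluates the formulas, and Section VIII concludes.

*Notations.* We write $\mathrm{kl}(q,\theta)$ for the relative entropy between Bernoulli laws, and use $0\cdot\infty=0$. For binary sequences $x,y$, the number of positions $j\le t$ with $x_j\ne y_j$ is $d_t(x,y)$. Sequences are *adjacent* if they differ in exactly one position.

## II. Preliminaries on Stable Statistical Model Checking

Let $x_j\in\{0,1\}$ record whether the $j$th execution satisfies the specification. Under $\mathbb P_\theta$ these values are i.i.d. with mean $\theta$. Given a threshold $p$, set $p_0=p-\delta>0$, $p_1=p+\delta<1$, $\Theta_0=[0,p_0]$, and $\Theta_1=[p_1,1]$. We abbreviate $\mathbb P_{p_i}$ to $\mathbb P_i$.

A *test* consists of a stopping time $\tau$ and an output $o\in\{0,1\}$ determined at time $\tau$. Both may use an independent random seed. The test has *level* $\alpha$ if $\mathbb P_\theta(o\ne i)\le\alpha$ for $\theta\in\Theta_i$ and $i=0,1$.

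The log-likelihood ratio $\Lambda_t$ of $\mathbb P_1$ to $\mathbb P_0$ starts at $0$. It gains $\ln(p_1/p_0)$ on a one and loses $\ln((1-p_0)/(1-p_1))$ on a zero. Define
$$s=\ln\frac{p_1(1-p_0)}{p_0(1-p_1)},\qquad D_1=\mathrm{kl}(p_1,p_0),\qquad D_0=\mathrm{kl}(p_0,p_1).$$
Changing one of the first $t$ samples moves $\Lambda_t$ by $s$. For integrable $\tau$, Wald's identity gives
$$\mathbb E_1\Lambda_\tau=D_1\mathbb E_1\tau,\qquad \mathbb E_0\Lambda_\tau=-D_0\mathbb E_0\tau.$$
Under $\mathbb P_i$ the SPRT uses $L/D_i+O(1)$ samples on average as $\alpha\to0$. The expected sensitivity formula of [1] takes the value $s/D_i$ there.

**Definition 1.** For an integer $K\ge0$, a stopping time or test is *$K$-stable* if, for every seed, $\tau$ is finite and $|\tau(x)-\tau(x')|\le K$ for all adjacent $x,x'$.

**Remark 1.** One could ask only that the laws of $\tau$ on adjacent inputs admit a coupling within distance $K$, as in [9]. This is no more general. With $U$ uniform on $(0,1)$, the rule $\min\{t:\mathbb P(\tau\le t\mid x)\ge U\}$ is then a $K$-stable stopping time with the same law. The output can be drawn afterwards from its conditional law.

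Stability forces a test that nearly stopped to finish soon, whatever it sees next.

**Lemma 1.** If $\tau$ is $K$-stable and $\tau(x)\le t$, then $\tau(y)\le t+Kd_t(x,y)$ for every $y$, with the same seed.

*Proof.* Let $z$ agree with $x$ up to time $t$ and with $y$ afterwards. Then $\tau(z)=\tau(x)$, and $d_t(x,y)$ changes turn $z$ into $y$. ∎

On the other hand, a test cannot finish before it has evidence against some hypothesis.

**Lemma 2.** Take a level-$\alpha$ test, parameters $\theta_i\in\Theta_i$, and a finite stopping time $N$. Let $\mathbb Q$ be a law of the seed and the input whose restriction to time $N$ has log-density $\lambda_i$ with respect to $\mathbb P_{\theta_i}$. For every $\omega$,
$$\mathbb Q\big(\tau\le N,\ \max(\lambda_0,\lambda_1)\le L-\omega\big)\le2e^{-\omega}.$$

*Proof.* The part of the event with $o\ne i$ has probability at most $e^{L-\omega}\mathbb P_{\theta_i}(o\ne i)\le e^{-\omega}$. ∎

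## III. Optimal Sample Size for a Fixed Sensitivity

In this section $p,\delta,K$ are fixed and $\alpha\to0$. Define
$$F_K(\theta)=\min_{q,r\in[0,1]}\ \max_{i\in\{0,1\}}\ \min_{\theta_i\in\Theta_i}\Big[\mathrm{kl}(q,\theta_i)+K|q-\theta|\,\mathrm{kl}(r,\theta_i)\Big].\tag{1}$$
The formula describes an input whose past is altered to have mean $q$, and which continues with mean $r$ for as long as Lemma 1 allows.

The maximum of the two brackets is jointly lower semicontinuous in $(\theta,q,r,\theta_0,\theta_1)$ on a compact set. Hence the minima are attained and $F_K$ is lower semicontinuous. Pinsker's inequality gives $F_K\ge2\delta^2$.

### A. Lower bound

**Lemma 3.** For every $\theta\in[0,1]$, all $K$-stable level-$\alpha$ tests satisfy $\mathbb E_\theta\tau\ge(1-o(1))L/F_K(\theta)$.

*Proof.* Write $F=F_K(\theta)$ and take minimizers $q,r,\theta_0,\theta_1$. If $K|q-\theta|=0$, choose $r=q$. All four divergences are then finite. Fix $\eta>0$ and set
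$$t=\lfloor L/(F+2\eta)\rfloor,\qquad N=t+\lceil K(|q-\theta|+\eta')t\rceil,$$
where $\eta'>0$ is small enough that $\mathrm{kl}(q,\theta_i)+K(|q-\theta|+\eta')\mathrm{kl}(r,\theta_i)<F+\eta$ for both $i$.

Let $y$ have independent entries, of mean $q$ up to time $t$ and mean $r$ afterwards. By the law of large numbers, both of its log-densities at time $N$ are at most $(F+\eta)t$ with probability tending to one. Since $L-(F+\eta)t\to\infty$, Lemma 2 gives $\mathbb P(\tau(y)\le N)\to0$.

Couple $y$ with $x\sim\mathbb P_\theta$ so that the first $t$ entries disagree independently with probability $|q-\theta|$. With probability tending to one, $t+Kd_t(x,y)\le N$. Lemma 1 now gives $\mathbb P_\theta(\tau\le t)\to0$. Let $\eta\to0$. ∎

### B. A test that is optimal at every satisfaction probability

For $1\le t\le n$, let $\hat q$ and $\hat r$ be the sample means on positions $1,\dots,t$ and $t+1,\dots,n$. Put
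$$G_i(t,n)=\min_{\theta_i\in\Theta_i}\big[t\,\mathrm{kl}(\hat q,\theta_i)+(n-t)\,\mathrm{kl}(\hat r,\theta_i)\big],$$
omitting the second term when $t=n$. The *base test* stops at the first $n$ for which $G_i(t,n)\ge L+6\ln(n+1)$ for some $t$ and $i$, and outputs $1-i$. Call its termination time $\tau_*$. Our test returns the same output at time
$$\tau_K(x)=\min\{t\ge1:\ \tau_*(y)\le t+Kd_t(x,y)\text{ for all }y\}.\tag{2}$$

**Lemma 4.** This test is $K$-stable, has level $\alpha$, and satisfies $\mathbb E_\theta\tau_K\le(1+o(1))L/F_K(\theta)$ for every $\theta$.

*Proof.* Under any parameter in $\Theta_i$, a given pair $(\hat q,\hat r)$ has probability at most $e^{-G_i(t,n)}$. For each $n$ there are at most $(n+1)^3$ triples $(t,\hat q,\hat r)$. The error probability is therefore at most $\alpha\sum_{n\ge1}(n+1)^{-3}<\alpha$. Since $\max_iG_i(n,n)\ge2\delta^2n$, there is a deterministic bound $\tau_*\le N_*=O(L)$.

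The condition in (2) involves only $x_1,\dots,x_t$, so $\tau_K$ is a stopping time. It is at most $N_*$, and taking $y=x$ shows $\tau_K\ge\tau_*$. If $x'$ is adjacent to $x$, then $d_t(x,y)\le1+d_{t+K}(x',y)$. Thus $t+K$ meets the condition for $x'$ whenever $t$ meets it for $x$. This proves stability.

Let $\bar x_t$ be the mean of the first $t$ entries of $x$. We claim that $\tau_K(x)\le t$ whenever
$$tF_K(\bar x_t)\ge L+6\ln(N_*+1).\tag{3}$$
Fix $y$ and set $n=t+Kd_t(x,y)$. If $n\ge N_*$, then $\tau_*(y)\le n$. Otherwise, $n-t\ge Kt|\bar y_t-\bar x_t|$ gives $\max_iG_i(t,n)\ge tF_K(\bar x_t)$ on input $y$, so again $\tau_*(y)\le n$.

Take $t=\lceil(1+\eta)L/F_K(\theta)\rceil$. By lower semicontinuity and the law of large numbers, (3) holds with probability tending to one. Hence $\mathbb E_\theta\tau_K\le t+o(N_*)$ for every $\eta>0$. ∎

**Theorem 1.** For every $K$ and $\theta$, the infimum of $\mathbb E_\theta\tau$ over $K$-stable level-$\alpha$ tests is $(1+o(1))L/F_K(\theta)$. One deterministic test attains it for all $\theta$. Moreover, $F_K(p_i)<D_i$ for every $K$.

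*Proof.* Lemmas 3 and 4 give the first two claims. For $\theta=p_1$, take $\theta_i=p_i$, $r=p_0$, and $q$ slightly below $p_1$. The two brackets in (1) are $\mathrm{kl}(q,p_0)$ and $\mathrm{kl}(q,p_1)+K(p_1-q)D_0$, both below $D_1$. The case $\theta=p_0$ is symmetric. ∎

Thus every family of tests that matches the SPRT to first order has unbounded sensitivity. At $K=0$, formula (1) reduces to the Chernoff information of fixed-length testing.

## IV. Optimal Overhead for a Growing Sensitivity

We keep $p,\delta$ fixed and let $K$ grow as $\alpha\to0$. Write $C=s/(D_0D_1)$.

### A. Lower bound

The overhead can now be smaller than the $\sqrt L$ fluctuations of $\tau$. To detect it, we switch distributions at the test's own termination time.

**Lemma 5.** Every level-$\alpha$ test has $\mathbb E_i\tau\ge(L-3)/D_i$. If it is $K$-stable with $K\to\infty$ and $K=o(L)$, then $\mathbb E_i\tau\ge L/D_i+(1-o(1))CL/K$.

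*Proof.* By symmetry take $i=1$, and assume $\mathbb E_1\tau<\infty$. A change of measure gives $\mathbb P_1(\Lambda_\tau\le L-v)\le\alpha+e^{-v}$ and $\mathbb P_1(\Lambda_\tau\le-v)\le e^{-v}$. Integrating the first over $[0,L]$ and the second over $[0,\infty)$ yields
$$\mathbb E_1(L-\Lambda_\tau)_+\le\alpha L+2\le3.\tag{4}$$
Wald's identity gives the first claim.

Let $m=L/(KD_0)$, so $m\to\infty$ and $m=o(L)$. By (4) and Wald's identity, it suffices to show for each $\eta\in(0,1)$ that
$$\mathbb P_1\big(\Lambda_\tau\le L+(1-\eta)sm\big)\to0.\tag{5}$$
Set $n_0=\lfloor L/(2D_1)\rfloor$ and $q=p_1-(1-\eta/2)m/n_0$. Lemma 2 with $\mathbb Q=\mathbb P_1$ and $N=n_0$ shows that $\mathbb P_1(\tau\le n_0)\to0$.

We build two inputs. Draw $y_1,\dots,y_{n_0}$ independently with mean $q$. Obtain $x_1,\dots,x_{n_0}$ by turning each zero into a one with probability $(p_1-q)/(1-q)$, and regard these extra coins as part of the seed. Continue both inputs with common samples of mean $p_1$ until time $T=\max(n_0,\tau(x))$. Afterwards, continue $x$ with mean $p_1$ and $y$ with mean $p_0$.

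Then $x\sim\mathbb P_1$, and $T$ is a stopping time for $y$ and the enlarged seed. The number $d$ of altered entries is $(1-\eta/2+o_P(1))m$. Let $N=T+\lfloor(1-\eta/4)Km\rfloor$. By Lemma 1, $\tau(y)\le N$ with probability tending to one.

Let $V$ be the log-likelihood ratio of $q$ to $p_1$ on $y_1,\dots,y_{n_0}$. Its mean and variance are $O(m^2/L)$, so $V=o_P(m)$. The log-densities of $y$ at time $N$ with respect to $\mathbb P_1$ and $\mathbb P_0$ are
$$\lambda_1=V-\Lambda_N(y)+\Lambda_T(y)=(1-\eta/4+o_P(1))L,$$
$$\lambda_0=V+\Lambda_T(y)=V+\Lambda_T(x)-sd.$$
If $x$ lies in the event in (5) and $\tau(x)>n_0$, then $\lambda_0\le L-(\eta/2-o_P(1))sm$. Lemma 2 with $\omega=\eta sm/4$ proves (5). ∎

### B. The ratcheted test

Algorithm 1 tracks the SPRT's progress toward its thresholds and forces that progress to grow by at least $s/K$ per sample.

> **Algorithm 1: Ratcheted SPRT.**
>
> **Require:** thresholds $b_+,b_->0$ and an integer $K\ge1$.
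>
> 1. Set $R_0=-\min(b_+,b_-)$.
> 2. For $t=1,2,\dots$, draw a sample, update $\Lambda_t$, and set
> $$R_t=\max\{R_{t-1}+s/K,\ \Lambda_t-b_+,\ -\Lambda_t-b_-\}.$$
> 3. Stop as soon as $R_t\ge0$. Return $1$ if $\Lambda_t>0$, and $0$ otherwise.

One sample changes each $R_t$ by at most $s$, while $R_{t+K}\ge R_t+s$. Hence Algorithm 1 is $K$-stable. It stops by time $\lceil Kb_+/s\rceil$.

The next lemma includes a margin $h$ for use in Section VI.

**Lemma 6.** Fix $\eta>0$. Let $K\to\infty$, $K=O(L)$, and $0\le h=o(L)$. Put $a=L+h+\ln4$ and
$$b_+=a+(1+\eta)\frac{sL}{KD_0},\qquad b_-=a+(1+\eta)\frac{sL}{KD_1}.$$
For all sufficiently small $\alpha$, Algorithm 1 satisfies
$$\sup_{\theta\in\Theta_0}\mathbb P_\theta(\exists t\ge\tau:\Lambda_t\ge-h)\le\alpha,\qquad \sup_{\theta\in\Theta_1}\mathbb P_\theta(\exists t\ge\tau:\Lambda_t\le h)\le\alpha,$$
and $\mathbb E_i\tau\le L/D_i+(1+\eta)CL/K+O(h+1)$.

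*Proof.* The last claim follows from Wald's identity and $-b_--s\le\Lambda_\tau\le b_++s$.

For the errors, by symmetry let $\theta\le p_0$. Define $\kappa(\lambda)=-\ln\mathbb E_0e^{\lambda\Lambda_1}$. This function vanishes at $0$ and $1$, is positive between them, and has $\kappa'(0)=D_0$ and $\kappa'(1)=-D_1$. For $\lambda\ge0$ we have $\mathbb E_\theta e^{\lambda\Lambda_1}\le e^{-\kappa(\lambda)}$.

In particular, $e^{\Lambda_t}$ is a supermartingale. By Ville's maximal inequality, $\Lambda$ reaches $a$ with probability at most $\alpha/4$. The same bound holds for falling to $-a$ and later returning to $-h$.

Suppose neither happens, yet $\Lambda_t\ge-h$ for some $t\ge\tau$. Unrolling $R_\tau\ge0$ gives an $n\le\tau$ with $|\Lambda_n|<a$ and either
$$t-n\ge\frac Ks(a-\Lambda_n)+\frac{(1+\eta)L}{D_0}\quad\text{or}\quad t-n\ge\frac Ks(a+\Lambda_n)+\frac{(1+\eta)L}{D_1}.$$
Let $M=\lambda(\Lambda_t-\Lambda_n)+\kappa(\lambda)(t-n)$. For fixed $\lambda\in(0,1)$, eventually $\kappa(\lambda)K/s\ge1$.

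In the first case, fix $\lambda$ near $0$ and $c>0$ with $(1+\eta)\kappa(\lambda)/D_0\ge\lambda+c$. Then
$$\Lambda_n+M\ge(1-\lambda)\Lambda_n-\lambda h+(1-\lambda)(a-\Lambda_n)+(\lambda+c)L\ge(1+c)L-h.$$
In the second case, fix $\lambda$ near $1$ with $(1+\eta)\kappa(\lambda)/D_1\ge1-\lambda+c$, reducing $c$ if necessary. Then
$$M\ge-\lambda(h+\Lambda_n)+\lambda(a+\Lambda_n)+(1-\lambda+c)L\ge(1+c)L.$$
For each fixed $n$, both $e^{\Lambda_n+M}$ and $e^M$ are supermartingales in $t\ge n$ with mean at most one. There are $O(L^2)$ possible values of $n$. By Ville's inequality, the two cases have total probability $O(L^2)e^{h-(1+c)L}=o(\alpha)$. ∎

**Theorem 2.** Let $K\to\infty$ and $K=o(L)$. Over $K$-stable level-$\alpha$ tests,
$$\inf\mathbb E_i\tau=\frac L{D_i}+(1+o(1))\,\frac1K\cdot\frac s{D_i}\cdot\frac L{D_{1-i}},\qquad i=0,1.$$
Algorithm 1 attains both values at once.

*Proof.* Apply Lemmas 5 and 6 with $h=0$, letting $\eta\to0$ sufficiently slowly. ∎

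**Remark 2.** A $K$-stable test is also stable for every larger $K$. Lemmas 5 and 6 therefore show that a test can stay within $O(1)$ samples of the SPRT if and only if it is allowed sensitivity $\Omega(L)$.

## V. Optimal Overhead at a Fixed Significance Level

Applications often use a moderate $\alpha$ and a small $\delta$. We now fix $p$ and $\alpha\in(0,1/2)$, let $\delta\to0$, and assume
$$k:=K\delta\to\infty,\qquad K\delta^2\to0.\tag{6}$$
Put $D=(D_0+D_1)/2=s\delta$. Then $s=\Theta(\delta)$, $D_i=(1+O(\delta))D$, $k=KD/s$, $KD\to0$, and $\delta=o(1/k)$. In this section $\mathbb P=(\mathbb P_0+\mathbb P_1)/2$, and $T_b$ is the exit time of $\Lambda$ from $(-b,b)$.

### A. The loss from stopping away from Wald's threshold

Let $B=\ln\frac{1-\alpha}\alpha$, $u(z)=\tanh(|z|/2)$, and $\psi(z)=|z|u(z)$. Define
$$\ell(z)=\psi(z)-\psi(B)-(B+\sinh B)\big(u(z)-u(B)\big).$$
As a function of $u$, $\psi=2u\operatorname{artanh}u$ is strictly convex, and $\ell$ is its excess over the tangent at $u(B)=1-2\alpha$. Thus $\ell$ is nonnegative, vanishes only at $\pm B$, is $O((|z|-B)^2)$ near those points, and tends to infinity with $|z|$.

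At a stopping time, $\mathbb P_1$ and $\mathbb P_0$ have densities $1\pm\tanh(\Lambda_\tau/2)$ with respect to $\mathbb P$. Hence the average of the two error probabilities is at least $(1-\mathbb Eu(\Lambda_\tau))/2$, with equality for the output $\mathbf 1\{\Lambda_\tau>0\}$. For integrable $\tau$, Wald's identity gives
$$(1+O(\delta))D\,\mathbb E\tau=\mathbb E\psi(\Lambda_\tau)=\psi(B)+\mathbb E\ell(\Lambda_\tau)+(B+\sinh B)\big(\mathbb Eu(\Lambda_\tau)-u(B)\big).\tag{7}$$
The last term is nonnegative for level-$\alpha$ tests.

Let $\Phi$ be the even function with $\Phi(0)=0$ and
$$\Phi'(z)=\cosh^{-2}(z/2)\int_0^z\ell(v)\cosh^2(v/2)\,dv.$$
It solves $\Phi''+\tanh(z/2)\Phi'=\ell$. For $z\ge0$ we have $\ell(z)=(z-B)u(z)+(u(B)-u(z))\sinh B$, and integration gives
$$c_\alpha:=\Phi'(B)=\frac{B\cosh B-\sinh B}{1+\cosh B}=\big(\alpha^2+(1-\alpha)^2\big)B-(1-2\alpha).$$

Under $\mathbb P$, the process $\Lambda$ is Markov. Its increment from $z$ has size $O(\delta)$, mean $D\tanh(z/2)+O(\delta^3)$, and second moment $2D+O(\delta^3)$. Since $\Phi''$ is locally Lipschitz, $\Phi(\Lambda)$ has drift $D(\ell(z)+O(\delta))$ on bounded sets.

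The same calculation with $1$ in place of $\ell$ bounds $D\,\mathbb ET_{B+1}$ uniformly over starting points. By the Markov property, $DT_{B+1}$ has exponential tails uniformly in $\delta$. Optional stopping now gives, for $0<b\le b'\le B+1$,
$$D\,\mathbb E\sum_{t=T_b}^{T_{b'}}\ell(\Lambda_t)=\Phi(b')-\Phi(b)+O(\delta).\tag{8}$$

### B. Lower bound

As early samples are changed one at a time, the SPRT's termination time makes large jumps. A stable test must cover each jump in steps of at most $K$, and it pays $\ell$ at each intermediate stop.

**Lemma 7.** Under (6), integrable $K$-stable stopping times satisfy $\liminf k\,\mathbb E\ell(\Lambda_\tau)\ge c_\alpha$.

*Proof.* Pass to a subsequence attaining the lower limit. We may assume $\mathbb E\ell(\Lambda_\tau)\to0$, so $|\Lambda_\tau|\to B$ in probability. The variables $|\Lambda_{T_B}|$ and $|\Lambda_{\tau\wedge T_B}|$ are bounded and also tend to $B$ in probability. By (7), each of $D\,\mathbb E\tau$, $D\,\mathbb ET_B$, and $D\,\mathbb E(\tau\wedge T_B)$ tends to $\psi(B)$. Therefore
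$$D\,\mathbb E|\tau-T_B|\to0.\tag{9}$$

*A chain of adjacent inputs.* Fix $i$ and a small $\rho>0$, and set $n_0=\lfloor\rho/D\rfloor$. Order the first $n_0$ positions uniformly at random. Let $x^j$ have ones in the first $j$ positions of this order and zeros in the other $n_0-j$. Give all the $x^j$ the same seed and the same i.i.d. continuation of mean $p_i$. Mixing them with the $\mathrm{Binom}(n_0,p_i)$ weights $\pi_j$ gives $\mathbb P_i$.

Write $\tau_j=\tau(x^j)$, $\ell_j=\ell(\Lambda_{\tau_j}(x^j))$, and $z_j=\Lambda_{n_0}(x^j)$. The $z_j$ are deterministic and spaced by $s$. By the local central limit theorem, $\pi_j=(1+o(1))sf(z_j)$ uniformly for $|z_j|<B/2$. Here $f$ is the normal density with mean $(2i-1)\rho$ and variance $2\rho$.

Let $G$ be the event that $T_B(x^j)>n_0$ whenever $|z_j|<B/2$. By monotonicity in $j$, it suffices to check upward exit for the largest such $j$ and downward exit for the smallest. These two prefixes are sampled without replacement, so their rescaled walks converge to Brownian bridges of duration $\rho$ and variance parameter $2$, ending at $\pm B/2$ [17, Section 24]. Hence $G$ has probability at least $1-2e^{-B^2/(2\rho)}-o(1)$. Condition on $G$, which is independent of the seed and the continuation.

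Put $n(t)=n_0+\lfloor t/D\rfloor$. The process $\Lambda_{n(t)}-\Lambda_{n_0}$ is common to all $j$. By Donsker's theorem and Skorokhod's representation, we may assume it converges almost surely, locally uniformly, to a Brownian motion $W$ with drift $2i-1$ and variance parameter $2$. By (9), along a further subsequence,
$$\sum_j\pi_jD\,|\tau_j-T_B(x^j)|\to0\quad\text{almost surely}.\tag{10}$$

*Counting crossings.* Say that $j$ *crosses* $n$ if $\min(\tau_j,\tau_{j+1})\le n<\max(\tau_j,\tau_{j+1})$. Each $j$ crosses at most $K$ integers, so
$$k\sum_j\pi_j\ell_j\ \ge\ \int_0^\infty\sum_{j\text{ crosses }n(t)}\frac{\pi_j}s\,\ell_j\,dt.\tag{11}$$
Fix $t>0$ and consider the open interval
$$I_t(b)=\{z:|z+W_v|<b\text{ for all }v\le t\}.$$
Suppose $I_t(B)$ is nonempty, and let $z$ be an endpoint with $|z|<B/2$. Arbitrarily near $z$, choose one closed interval of positive length inside $I_t(B)$ and one outside its closure. For some $\zeta>0$ and all small $\delta$, the quantity $D(T_B(x^j)-n_0)$ exceeds $t+\zeta$ for $z_j$ in the first interval, and is below $t-\zeta$ for $z_j$ in the second.

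Both intervals have $\pi$-mass bounded away from zero. By (10), eventually the first contains an index with $\tau_j>n(t)$ and the second one with $\tau_j\le n(t)$. Some index between them crosses $n(t)$. For that index, $D|\tau_j-n(t)|\le KD\to0$, so $\Lambda_{\tau_j}(x^j)=z_j+W_t+o(1)$.

Let $\tilde f=f\,\mathbf 1_{(-B/2,B/2)}$. Applying Fatou's lemma to (11) and removing the conditioning gives
$$\liminf k\,\mathbb E_i\ell(\Lambda_\tau)\ge\big(1-2e^{-B^2/(2\rho)}\big)\,\mathbb E_W\int_0^\infty\sum_{z\in\partial I_t(B)}\tilde f(z)\ell(z+W_t)\,dt.$$

*Evaluating the integral.* The last expectation equals $A_i'(B)$, where
$$A_i(b)=\mathbb E_W\int_0^\infty\int_{I_t(b)}\tilde f(z)\ell(z+W_t)\,dz\,dt.$$
Indeed, the endpoints of $I_t(b)$ move outward at unit speed. For each $t$, almost surely neither endpoint at $b=B$ is $\pm B/2$, and the range of $W$ on $[0,t]$ is not exactly $2B$. The difference quotients are bounded and vanish once that range exceeds $2B+2$, which takes finite expected time. Dominated convergence therefore applies.

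Let $Z$ have density $f$, independently of $W$. When $i$ is uniform on $\{0,1\}$, the process $Z+W_t$ is the Brownian log-likelihood ratio observed from time $\rho$. Its generator is $\partial_z^2+\tanh(z/2)\partial_z$. For $b$ near $B$, Dynkin's formula gives
$$\tfrac12\big(A_0(b)+A_1(b)\big)=\mathbb E\big[\Phi(b)-\Phi(Z);\ |Z|<B/2\big].$$
The derivative at $B$ is $c_\alpha\mathbb P(|Z|<B/2)$. Letting $\rho\to0$ completes the proof. ∎

### C. The ratcheted test with a random threshold

**Lemma 8.** Under (6), Algorithm 1 with suitable random thresholds has level $\alpha$ and satisfies $\mathbb Eu(\Lambda_\tau)=u(B)$ and $\mathbb E\ell(\Lambda_\tau)\le(c_\alpha+o(1))/k$.

*Proof.* Let $w=k^{-2/3}$ and $v=k^{-5/6}$, so that $\delta\ll1/k\ll v\ll w\ll k^{-1/2}$. Take parameters $\beta\in[B-3w,B+w]$ and $\xi\in[-v,v]$. Draw $b$ uniformly from $[\beta,\beta+w]$ and set $b_\pm=b\pm\xi$. All estimates below are uniform in $\beta$ and $\xi$.

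The process $S_t=R_t+b$ does not depend on $b$, since
$$S_0=|\xi|,\qquad S_t=\max\{S_{t-1}+s/K,\ |\Lambda_t-\xi|\}.$$
Call a stop *forced* if $S_\tau>|\Lambda_\tau-\xi|$. At any other stop $|\Lambda_\tau-\xi|\in[b,b+s]$, so $\ell(\Lambda_\tau)=O(w^2)=o(1/k)$.

Given the input, a forced stop at time $t$ requires $b$ to lie in an interval of length $s/K$. Its probability is thus at most $s/(Kw)=D/(kw)$.

Every stop occurs by time $T_{\beta+w+v}$. Also, $S_t\le\max_{n\le t}|\Lambda_n|+v+ts/K$. On the event $DT_{B+1}\le k^{1/6}$ we have $\tau s/K\le v$, so no stop precedes $T_{\beta-2v}$. By the exponential tail bound, the complementary event contributes $o(1/k)$ to the expected loss. Now (8) gives
$$\mathbb E[\ell(\Lambda_\tau);\text{forced}]\le\frac{\Phi(\beta+w+v)-\Phi(\beta-2v)+o(w)}{kw}=\frac{c_\alpha+o(1)}k.$$
Replacing $\ell$ by $1$ gives $\mathbb P(\text{forced})=O(1/k)$.

It remains to choose $\beta$ and $\xi$. Define
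$$g_1=\mathbb Eu(\Lambda_\tau)-u(B),\qquad g_2=\mathbb E(2o-1)=\mathbb P_0(o=1)-\mathbb P_1(o=0).$$
Both are continuous in $(\beta,\xi)$, because $\tau$ is bounded and $b$ has a density. Forced stops have probability $o(w)$, so $g_1<0$ at $\beta=B-3w$ and $g_1>0$ at $\beta=B+w$.

Given $b$, the variable $\tanh(\Lambda_\tau/2)$ has mean zero. At an unforced stop it equals $(2o-1)u(b)+\xi u'(b)+O(v^2+\delta)$. Dividing by $u(b)$ and averaging gives
$$g_2=-\xi\,\mathbb E[u'(b)/u(b)]+O(1/k).$$
So $g_2>0$ at $\xi=-v$ and $g_2<0$ at $\xi=v$. By the Poincaré–Miranda theorem (the intermediate value theorem on a rectangle), $g_1=g_2=0$ for some $(\beta,\xi)$. The errors at $p_0$ and $p_1$ then both equal $\alpha$.

Finally, $\Lambda_\tau>0$ implies that the sample mean exceeds $p_0$, so the likelihood of the observed prefix is increasing on $\Theta_0$. Hence $\mathbb P_\theta(o=1)\le\alpha$ on all of $\Theta_0$. The argument for $\Theta_1$ is symmetric. ∎

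**Theorem 3.** Under (6), over $K$-stable level-$\alpha$ tests,
$$\inf\frac{\mathbb E_0\tau+\mathbb E_1\tau}2=\frac1D\left[(1-2\alpha)\ln\frac{1-\alpha}\alpha+\frac{c_\alpha+o(1)}{K\delta}\right].$$

*Proof.* Insert Lemmas 7 and 8 into (7), and use $\delta=o(1/k)$. ∎

The first term is Wald's sample size. Since $c_\alpha\sim L$ as $\alpha\to0$ and $1/(D\delta)=s/D^2$, the second term agrees with Theorem 2.

## VI. Standard Differential Privacy by a Causal Delay

Two laws are *$(\varepsilon,\gamma)$-close* if each assigns every event at most $e^\varepsilon$ times its probability under the other, plus $\gamma$. A test is *$(\varepsilon,\gamma)$-differentially private* if the joint laws of its termination time and output are $(\varepsilon,\gamma)$-close on all adjacent inputs.

Noise added to a termination time can be implemented causally when it is nonnegative [1], [9]. Fix a variable $Z\ge0$ with essential infimum $0$ and mean $\mu\in(0,\infty)$, such that $Z$ and $Z+v$ are $(\varepsilon,\gamma)$-close for $|v|\le1$. For $0<\gamma<1/2$, one example [18] has density proportional to $e^{-\varepsilon|z-\mu|}$ on $[0,2\mu]$, where $\mu=\varepsilon^{-1}\ln(1+(e^\varepsilon-1)/(2\gamma))$.

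**Definition 2.** A *delay mechanism* chooses any $K$ and any $K$-stable stopping time $\tau$. It draws $N=\tau+\lceil KZ\rceil$ samples, with $Z$ independent, and may compute its output from all of them.

**Theorem 4.** Fix $p,\delta,Z$ and let $\alpha\to0$. Every level-$\alpha$ delay mechanism satisfies
$$\mathbb E_iN\ge\frac L{D_i}+(2-o(1))\sqrt{\frac{\mu sL}{D_0D_1}},\qquad i=0,1.$$
Both bounds are attained by one level-$\alpha$ delay mechanism that is $(\varepsilon,\gamma+o(1))$-differentially private.

*Proof.* Fix $\eta\in(0,\mu)$. Condition on $Z\le\eta$ and pad the run to $\tau+\lceil K\eta\rceil$ samples. This is a $K$-stable test of level $\alpha/\mathbb P(Z\le\eta)$. For $L^{1/4}\le K\le L^{3/4}$, Lemma 5 gives
$$\mathbb E_iN-L/D_i\ge(1-o(1))CL/K+(\mu-\eta)K-O(1)\ge(2-o(1))\sqrt{(\mu-\eta)CL}.$$
For smaller $K$, apply Lemma 5 with sensitivity $\lceil L^{1/4}\rceil$. For larger $K$, use its first claim. In both cases the overhead is $\Omega(L^{3/4})$. Letting $\eta\to0$ proves the lower bound.

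For attainment, use the thresholds of Lemma 6 with $K=\lceil\sqrt{CL/\mu}\rceil$, $h=L^{1/4}$, and $\eta\to0$ sufficiently slowly. Output $1$ with probability $(\Lambda_N+h)/(2h)$, clipped to $[0,1]$. Lemma 6 gives the level and the sample size.

The laws of $N=\lceil K(\tau/K+Z)\rceil$ on adjacent inputs are $(\varepsilon,\gamma)$-close. Given $N$, one sample changes the output probability by at most $s/(2h)$. Hence the pair $(N,o)$ is $(\varepsilon,\gamma+s/(2h))$-differentially private. ∎

**Remark 3.** The lower bound concerns delay mechanisms with a fixed $\gamma>0$. It does not apply to tests that obtain privacy by injecting noise as they run, such as those of [5]–[7].

## VII. Case Study

*Turning the expected sensitivity into a worst-case bound.* At $\theta=p_1$ the expected sensitivity of [1] is $s/D_1\sim1/\delta$. We therefore evaluate (1) as $\delta\to0$ with $K\delta\to1$.

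Clipping $q$ and $r$ to $[p_0,p_1]$ and taking $\theta_i=p_i$ increases neither bracket in (1). Write $q=p_1-2\delta v$ and $r=p_0+2\delta w$. A quadratic expansion of $\mathrm{kl}$ gives
$$\frac{F_K(p_1)}{D_1}\to\min_{v,w\in[0,1]}\max\big\{(1-v)^2+2vw^2,\ v^2+2v(1-w)^2\big\}.$$
For $v<1/4$ the maximum exceeds $9/16$. For $v\ge1/4$ the best choice is $w=1-1/(4v)$, which makes both terms equal to $v^2+1/(8v)$. The minimum is $3\cdot2^{-8/3}$, at $v=2^{-4/3}$.

Thus, as $\alpha\to0$ and then $\delta\to0$, the best test with this sensitivity uses $2^{8/3}/3\approx2.12$ times as many samples as the SPRT. A fixed-length test uses $4$ times as many.

*The powertrain parameters.* The Toyota study in [1] includes the setting $p=0.73$, $\delta=0.01$, and $\alpha=0.01$. Here $s\approx0.1015$, $D\approx1.015\times10^{-3}$, and $c_\alpha\approx3.52$. At the edges of the indifference region, the two terms of Theorem 3 are about
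$$4440+\frac{3.47\times10^5}K\quad\text{samples}.$$
For $K=1000$, ten times the expected sensitivity there, the predicted overhead is about 8%. These figures evaluate the asymptotic formula and are not finite-sample guarantees.

## VIII. Conclusion

The unbounded sensitivity found in [1] is shared by every family of tests that attains Wald's rate. We determined the sample cost of bounding it, with sharp constants, for fixed sensitivity, for growing sensitivity, and at a fixed significance level. In the last two regimes, a ratchet added to the SPRT is optimal. Combined with a random delay, it gives standard approximate differential privacy with overhead of order $\sqrt{\ln(1/\alpha)}$, and no delay mechanism using the same noise does asymptotically better.
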